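# Spurious Features in the SiZer Map of an Additive Component under Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SiZer Map of a backfitted additive component is usually read as if it were a univariate map. We ask for which designs this is legitimate. We consider Gaussian local linear smoothers, a smooth positive design density on a cube and sub-exponential errors. At small bandwidths, classical backfitting preserves the monotonicity of a component if and only if its covariate is independent of each of the others. Smooth backfitting does so, when the other components vanish, if and only if the conditional densities of the other covariates are affine in that covariate. For every other design, some nondecreasing component produces an unbounded number of significant modes. In the worst case these appear above bandwidths of order $(\log n/n)^{1/7}$ for classical backfitting and $(\log n/n)^{1/11}$ for smooth backfitting. For bivariate classical backfitting with a common bandwidth bounded away from zero, the limiting map of a null component can approximate a multiple of any continuous picture, under a suitable design arbitrarily close to independence.

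**Key Words:** Backfitting, Smooth Backfitting, Scale Space, Causality, Monotonicity.

## 1. INTRODUCTION

The additive model

$$Y=\alpha+\sum_{d=1}^D m_d(X_d)+\varepsilon \tag{1}$$

can be estimated at univariate rates (Stone, 1985), and each of its components can be inspected as a curve. The usual kernel fits are classical backfitting (Buja, Hastie and Tibshirani, 1989; Opsomer and Ruppert, 1997) and smooth backfitting (Mammen, Linton and Nielsen, 1999).

SiZer Map (Chaudhuri and Marron, 1999, 2000) colours a location and a bandwidth blue if the estimated slope is significantly positive, and red if it is significantly negative. It makes no correction for bias, because its target is the smoothed curve. With one covariate this is harmless. The smoothed slope is an average of true slopes, so a negative target proves that the curve decreases somewhere.

Raya-Miranda, Martínez-Miranda and González-Carmona (2002) proposed one map for each backfitted component. González-Manteiga, Martínez-Miranda and Raya-Miranda (2008) applied such maps to testing. A map has one bandwidth axis, whereas the fit has $D$ bandwidths. Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005) therefore gave all components the same bandwidth. They compared the result with a map in which the other bandwidth was fixed at its plug-in value, and concluded that no information was lost. All their designs had independent covariates. This leads to our question: for which designs does the map of a component show only features of that component?

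Existing expansions do not settle it. For classical backfitting, dependence is known to add bias terms of order $h^2$ (Opsomer and Ruppert, 1997). Local linear smooth backfitting has the oracle bias to that order, which suggests that it is safe. The uniform expansion of Jeon, Lee, Mammen and Park (2022), as stated by Kim and Choi (2026, Proposition 2.1), leaves a remainder $O_P(\sqrt{\log n/n})+o_P(\sum_d h_d^2)$ for the level and the rescaled slope. But SiZer uses large bandwidths, where such a remainder can decide the colour.

For a smoother design density than those expansions require, we identify the term responsible. It has order $h^2$ for classical backfitting and $h^4$ for smooth backfitting. With the other components set to zero, we determine exactly when it vanishes, and show that otherwise it has the wrong sign for some monotone component. We also find the bandwidths at which it becomes significant. Finally, we show that under classical backfitting with a common bandwidth it can draw any picture.

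Section 2 defines the maps. Section 3 studies their target and Section 4 their sampling behaviour. Section 5 contains some conclusions, and the Appendix gives the proofs.

## 2. NOTATION AND PRELIMINARY DEFINITIONS

We observe $n$ independent copies of $(\mathbf X,Y)$ satisfying (1), with $D\ge2$ fixed and $\mathbf X\in[0,1]^D$. The density of $\mathbf X$ is $f$, with marginals $f_d$ and $f_{dk}$. Bandwidths lie in $(0,1]$, and $\bar h=\max_d h_d$ for $\mathbf h=(h_1,\dots,h_D)$.

### 2.1. Classical and smooth backfitting

We treat classical backfitting (BA) and smooth backfitting (SB) together. With $K_h=h^{-1}K(\cdot/h)$, define weights $\kappa_h$ and an order $p$ by

$$\text{BA: }\ \kappa_h(x,t)=K_h(t-x),\ \ p=2;\qquad \text{SB: }\ \kappa_h(x,t)=\frac{K_h(t-x)}{\int_0^1K_h(t-w)\,dw},\ \ p=4 .$$

For a random variable $Z$, let $\ell_xZ$ be the affine function $\ell$ that minimizes $\mathrm E[\kappa_h(x,X_d)\{Z-\ell(X_d)\}^2]$. Its slope is $\nabla_{d,h}Z(x)$, and $\nabla_h$ means $\nabla_{1,h}$. The smoothers are

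$$\text{BA: }\ S_{d,h}Z(t)=(\ell_tZ)(t);\qquad \text{SB: }\ S_{d,h}Z(t)=\int_0^1(\ell_xZ)(t)\,\kappa_h(x,t)\,dx .$$

These operators act on a function $\phi$ through $Z=\phi(X_d)$. A hat indicates that the expectation is replaced by the sample mean.

Both estimators solve

$$\widehat u_d=\widehat S_{d,h_d}\Big[Y-\sum_{k\ne d}\widehat u_k(X_k)\Big],\qquad d=1,\dots,D, \tag{2}$$

up to additive constants, which affect no slope. For BA, these are the usual equations with centred smoothers. For SB, they are the normal equations of Mammen et al. (1999) after the other coordinates are integrated out; see also Huang and Yu (2019). Removing the hats gives the population equations, with solution $\mathbf u=(u_1,\dots,u_D)$.

### 2.2. The map and its target

As in the univariate SiZer, we estimate the derivative by a local linear slope, here that of the partial residuals:

$$\widehat F(x;\mathbf h)=\widehat\nabla_{h_1}\Big[Y-\sum_{k\ge2}\widehat u_k(X_k)\Big](x). \tag{3}$$

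For SB this is the standard derivative estimator. A point is blue or red when a confidence interval centred at $\widehat F$ lies above or below zero. The *target* $F(x;\mathbf h)$ is (3) without hats. The *oracle map* is based on $\widehat F^{or}(x;h)=\widehat\nabla_h[m_1(X_1)+\varepsilon](x)$.

## 3. THE TARGET OF THE MAP

### 3.1. The leakage term

**Assumptions:**

A1. $K$ is the standard normal density.

A2. $f$ is positive and three times continuously differentiable on $[0,1]^D$.

A3. Each $m_d$ belongs to $C^2[0,1]$, $\mathrm E[\varepsilon\mid\mathbf X]=0$, and $\mathrm E[e^{c|\varepsilon|}\mid\mathbf X]$ is bounded for some $c>0$.

Let $\mathcal B$ be $C^1[0,1]$ modulo constants, with norm $\|\phi\|=\|\phi'\|_\infty$. For $d\neq k$, put

$$r_{dk}(s,t)=\frac{f_{dk}(s,t)}{f_d(s)f_k(t)},\qquad P_{dk}\phi(s)=\mathrm E[\phi(X_k)\mid X_d=s]=\int_0^1 r_{dk}(s,t)\phi(t)f_k(t)\,dt .$$

On $\mathcal B^D$, let $\mathbf P$ have entries $P_{dk}$ and zero diagonal, and let $\mathbf S=\operatorname{diag}(S_{d,h_d})$. Write $\mathbf m=(m_1,\dots,m_D)$. Finally, put $q_{dk}=-r_{dk}$ for BA and $q_{dk}=\partial_t^2r_{dk}$ for SB.

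**Lemma 1.** Under A1–A3, $\mathbf I+\mathbf P$ is invertible and $\|\mathbf{PS}-\mathbf P\|\le C\bar h$. Hence there is $h_0\in(0,1]$ such that $(\mathbf I+\mathbf{PS})^{-1}$ is uniformly bounded for $\bar h\le h_0$. For any such $h_0$ and $\bar h\le h_0$, the population equations have a unique solution in $\mathcal B^D$, and

$$F(\cdot\,;\mathbf h)=\nabla_{h_1}(m_1+\lambda_1),\qquad \boldsymbol\lambda=\mathbf P(\mathbf m-\mathbf u)=(\mathbf I+\mathbf{PS})^{-1}\mathbf P(\mathbf I-\mathbf S)\mathbf m. \tag{4}$$

Moreover, $\|\boldsymbol\lambda\|\le C\sum_d h_d^p\|m_d''\|_\infty$, and as $h\to0$,

$$h^{-p}P_{dk}(I-S_{k,h})m_k\to\frac12\int_0^1q_{dk}(\cdot,t)\,m_k''(t)f_k(t)\,dt\quad\text{in }\mathcal B. \tag{5}$$

We call $\lambda_1$ the *leakage*. It can be present even if $m_2=\dots=m_D=0$. What the first smoother misses is partly fitted by the other components, and is then subtracted from the partial residuals of the first.

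**Remark 1.** The fourth-order interior bias of the doubly smoothed local linear fit is due to He and Huang (2009). The bound in Lemma 1 includes the boundary and needs only two derivatives of the components.

For comparison we record what happens with one covariate. The lemma is a total positivity argument of the kind used by Silverman (1981) and Chaudhuri and Marron (2000), and we claim no novelty for it.

**Lemma 2.** Consider the BA slope under A1, for a bounded regression function and a nondegenerate, compactly supported design distribution, possibly empirical. Its number of sign changes on $\mathbb R$ is nonincreasing in $h$.

This property is known as *causality*.

### 3.2. Designs that preserve monotonicity

Call the design *exceptional* if, for every $d\ge2$, the conditional density of $X_d$ given $X_1=t$ is constant in $t$ (for BA) or affine in $t$ (for SB). For BA this means that $X_1$ is independent of each other covariate.

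**Theorem 1.** Assume A1–A3 and $m_2=\dots=m_D=0$.

(i) If the design is exceptional, then $F(\cdot\,;\mathbf h)=\nabla_{h_1}m_1$ for $\bar h\le h_0$. In particular, $F\ge0$ whenever $m_1$ is nondecreasing.

(ii) Otherwise, there are a nondecreasing $m_1\in C^\infty[0,1]$, a constant $c>0$ and points $x_1<y_1<x_2<y_2<\cdots$ in $(0,1)$ such that, for every $j$,

$$\lim_{\bar h\to0}F(x_j;\mathbf h)>0,\qquad \lim_{\bar h\to0}h_1^{-p}F(y_j;\mathbf h)\le-c .$$

Thus the number of sign changes of $F(\cdot\,;\mathbf h)$ tends to infinity as $\bar h\to0$.

**Corollary 1.** For BA under A1–A3, the following are equivalent.

(a) $X_1$ is independent of $X_d$ for each $d\ge2$.

(b) For all components and $\bar h\le h_0$, $F$ does not depend on $h_2,\dots,h_D$.

(c) For all components, the number of sign changes of $F(\cdot\,;h,\dots,h)$ on $\mathbb R$ is nonincreasing in $h\in(0,h_0]$.

**Remark 2.** Theorem 1 places no restriction on the ratios of the bandwidths. Undersmoothing the other components therefore does not remove the false modes.

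**Remark 3.** The effect also occurs for simple components. Let $D=2$ and $f(s,t)=1+2\rho\cos(\pi s)\cos(\pi t)$, with $0<|\rho|<1/2$. Suppose that $m_2=0$, $m_1'(0)=m_1'(1)=0$, and $m_1$ is constant near $x\in(0,1)$. Both conditional expectations multiply $\cos(\pi\,\cdot)$ by $\rho$. Hence (4), (5) and an integration by parts give, for both methods,

$$h_1^{-p}F(x;\mathbf h)\to-\frac{\pi^p\rho^2}{1-\rho^2}\,\sin(\pi x)\int_0^1\sin(\pi t)\,m_1'(t)\,dt .$$

Any smooth upward step thus acquires a decreasing stretch on each side.

### 3.3. What a common smoothing level can display

We now take $D=2$ and BA, and allow a second component satisfying the following condition.

A4. $m_2\in C^\infty[0,1]$, $m_2^{(j)}(0)\ne0$ for all $j\ge2$, and $m_2''(0)\ne m_2''(1)$. Also, $m_2$ has no real analytic extension to $\mathbb R$ of at most linear growth.

Examples are $e^t$ and $\log(1+t)$.

**Theorem 2.** Consider BA under A1 and A4. Fix $\mu\in C^2[0,1]$, $h_{min}\in(0,1)$, $\eta>0$ and any continuous function $\Phi$ on $R=[0,1]\times[h_{min},1]$. There are a polynomial $k(s,t)$, with zero integral in each variable, and a number $h^\circ>0$ with the following property. For all sufficiently small $\delta>0$, the model with $f=1+\delta k$ and $m_1=\delta\mu$ admits $h_0=1$ and satisfies

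$$\sup_{(x,h)\in R}\big|\delta^{-1}F(x;h,h)-\Phi(x,h)\big|<\eta,$$

$$\sup_{(x,h)\in R,\ h_2\le h^\circ}\big|\delta^{-1}F(x;h,h_2)-\nabla_h\mu(x)\big|<\eta .$$

**Remark 4.** Suppose that the errors satisfy A3 and that the interval widths tend to zero uniformly. By Theorem 3(i) below, with probability tending to one, the common-bandwidth map has the colour of $\Phi$ wherever $|\Phi|\ge\eta$. With $\mu=0$, a covariate that has no effect displays an arbitrary picture. With $\Phi=-\nabla_h\mu$, the common-bandwidth map and the map with $h_2\asymp n^{-1/5}$ have opposite colours wherever $|\nabla_h\mu|\ge\eta$. These are the two kinds of map compared by Martínez-Miranda et al. (2005). The design depends on the picture, and the sample size required may be very large.

## 4. SIGNIFICANCE OF THE SPURIOUS FEATURES

Simultaneous intervals, with a quantile of order $\sqrt{\log n}$ (compare Hannig and Marron, 2006), have half-width of order

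$$\tau_n(h)=\{\log n/(nh^3)\}^{1/2}.$$

We call a map *oracle equivalent* on a set of bandwidths if its slope estimate differs from $\widehat F^{or}(x;h)$ by $o_P(\tau_n(h))$, uniformly over that set and $x\in[0,1]$.

It helps to separate fitting from display. Let $\widehat F(x;h\mid\mathbf g)$ be the slope, at bandwidth $h$, of the partial residuals from a fit with bandwidths $\mathbf g$. Thus (3) is $\widehat F(x;h_1\mid\mathbf h)$.

**Theorem 3.** Under A1–A3, the following hold for both methods.

(i) With probability tending to one, (2) has a unique solution in $\mathcal B^D$ for every $\mathbf h\in[n^{-1/4},h_0]^D$. Moreover, $\widehat F-F\to0$ in probability, uniformly over these $\mathbf h$ and $x\in[0,1]$.

(ii) Let $\mathbf g$ be a nonrandom sequence with $g_d\ge n^{-1/4}$ and $\bar g\to0$, and let $\lambda_1$ be the leakage at $\mathbf g$. Then, uniformly over $x\in[0,1]$ and $h\in[n^{-1/2},1]$,

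$$\widehat F(x;h\mid\mathbf g)=\widehat F^{or}(x;h)+\nabla_h\lambda_1(x)+o_P(\tau_n(h)).$$

**Corollary 2.** Assume A1–A3 and put $h_n^*=(\log n/n)^{1/(2p+3)}$. Let $\mathbf h$ be nonrandom, with $h_d\ge n^{-1/4}$ and $\bar h\to0$.

(i) If $h_1=o(h_n^*)$ and $\bar h=O(h_n^*)$, the row $\widehat F(\cdot\,;\mathbf h)$ is oracle equivalent.

(ii) Suppose that $h_1/h_n^*\to\infty$, the design is not exceptional, and the half-widths are uniformly $O_P(\tau_n(h_1))$. For the monotone model of Theorem 1(ii), the number of alternations between blue and red in that row tends to infinity in probability.

(iii) With $g_d=n^{-1/4}$ for all $d$, the map $\widehat F(x;h\mid\mathbf g)$ is oracle equivalent on all of $[n^{-1/2},1]$. For BA it is also causal in every sample for which it is defined.

**Remark 5.** Resmoothing the residuals of an undersmoothed fit is a known device (Linton, 1997; Gregory, Mammen and Wahl, 2021). Remark 2 shows why, for SiZer, the bandwidth of the displayed component must also be held small during the fit.

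## 5. CONCLUDING REMARKS

For classical backfitting, the insensitivity to the other bandwidths reported by Martínez-Miranda et al. (2005) characterizes independence between the displayed covariate and each of the others. Smooth backfitting tolerates more designs, and it extends the reliable rows from order $(\log n/n)^{1/7}$ to order $(\log n/n)^{1/11}$. It does not eliminate false modes. A remedy for both methods is to backfit once, with all bandwidths small, and to draw the univariate map of the resulting partial residuals.

The sampling results are asymptotic, and Corollary 2 concerns nonrandom bandwidths. Theorem 2 is proved only for classical backfitting.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Fix a coordinate $d$ and omit it from $S$ and $\nabla$. Put $U=(X_d-x)/h$, $M_jZ=\mathrm E[\kappa_h(x,X_d)U^jZ]$ and $\mathbf M=(M_{i+j}1)_{i,j=0,1}$. Then

$$\big((\ell_xZ)(x),\ h\nabla Z(x)\big)^T=\mathbf M^{-1}(M_0Z,M_1Z)^T. \tag{6}$$

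For $x\in[0,1]$, the range of $U$ contains $[0,1/2]$ or $[-1/2,0]$. The density $f_d$ and the normalizing factor in $\kappa_h$ are bounded above and away from zero, and hence so are the eigenvalues of $\mathbf M$. The integral kernels $s$ of $S$ and $s_1$ of $\nabla$ therefore satisfy, on $[0,1]^2$,

$$|s(t,y)|+h|\partial_ts(t,y)|+h|s_1(t,y)|\le Ch^{-1}e^{-|t-y|/h}.$$

Both operators are exact on affine functions. Subtracting from $\phi$ its value or its tangent at $t$ gives

$$\|S\phi\|\le C\|\phi\|,\qquad \|S\phi-\phi\|_\infty\le Ch\|\phi\|,\qquad \|S\phi-\phi\|_\infty+h\|S\phi-\phi\|\le Ch^2\|\phi''\|_\infty. \tag{7}$$

In the same way, $\nabla\phi(x)\to\phi'(x)$ for $\phi\in C^1$, and $\nabla\phi(x)=O(h^j)$ for every $j$ if $\phi$ is constant near $x$.

If $T,T'$ are independent with density proportional to $\kappa_h(x,\cdot)f_d$, then

$$\nabla\phi(x)=\mathrm E[(T-T')\{\phi(T)-\phi(T')\}]\big/\mathrm E(T-T')^2 .$$

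Consequently,

$$\min\phi'\le\nabla\phi(x)\le\max\phi'\qquad(x\in\mathbb R). \tag{8}$$

By A2, $P_{dk}$ is bounded from $L^1$ to $C^2$, so $\mathbf P$ is compact on $\mathcal B^D$. Suppose $(\mathbf I+\mathbf P)\boldsymbol\phi=0$, and take centred representatives. Then $\zeta=\sum_k\phi_k(X_k)$ has $\mathrm E[\zeta\mid X_d]=0$ for all $d$, so $\mathrm E\zeta^2=0$. As $f>0$, every $\phi_k$ is constant. The Fredholm alternative gives invertibility, and (7) gives $\|\mathbf{PS}-\mathbf P\|\le C\bar h$.

The population equations read $(\mathbf I+\mathbf{SP})\mathbf u=\mathbf S(\mathbf I+\mathbf P)\mathbf m$. They are uniquely solvable, because

$$(\mathbf I+\mathbf{SP})^{-1}=\mathbf I-\mathbf S(\mathbf I+\mathbf{PS})^{-1}\mathbf P .$$

The $d$th partial residual has conditional mean $m_d+\lambda_d$ given $X_d$, up to a constant. Hence $\mathbf u=\mathbf S(\mathbf m+\boldsymbol\lambda)$, and (4) follows.

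It remains to prove (5) and the bound $\|P_{dk}(I-S)m_k\|\le Ch^p\|m_k''\|_\infty$, where $S$ now acts in coordinate $k$. For BA, (6) and Taylor's formula give $h^{-2}(Sm_k-m_k)\to m_k''/2$ on $(0,1)$. Both claims follow from (7) and dominated convergence.

For SB, we have $\int_0^1\kappa_h(x,t)\,dx=1$, and least squares residuals are orthogonal to affine functions. Thus, for $\phi,\psi\in C^2$,

$$\int_0^1\psi\,(\phi-S\phi)f_k=\int_0^1\!\!\int_0^1(\psi-\ell_x\psi)(t)\,(\phi-\ell_x\phi)(t)\,\kappa_h(x,t)f_k(t)\,dt\,dx. \tag{9}$$

By Cauchy–Schwarz and comparison with the tangents at $x$, the inner integral is at most $Ch^4\|\phi''\|_\infty\|\psi''\|_\infty$ in absolute value. For interior $x$,

$$h^{-2}(\phi-\ell_x\phi)(x+hv)\to\phi''(x)(v^2-1)/2,$$

and the left side is bounded by $C(1+v^2)$. Since $\int(v^2-1)^2K(v)\,dv=2$, the expression (9) divided by $h^4$ tends to $\frac12\int\psi''\phi''f_k$.

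Take $\phi=m_k$ and $\psi=\partial_sr_{dk}(s,\cdot)$. These functions $\psi$ form a compact subset of $C^2$, so the convergence is uniform in $s$. □

**Proof of Lemma 2.** Let $\nu$ be the design distribution and $\phi$ the regression function. Put $\nu_h=K_h*\nu$ and $N_h=K_h*(\phi\nu)/\nu_h$. Then $h^2N_h'$ is the locally weighted covariance of $t$ and $\phi(t)$, so $N_h'$ is a positive multiple of the slope at each point. For $h'>h$,

$$N_{h'}(x)=\int L(x,y)N_h(y)\,dy,\qquad L(x,y)=K_{\sqrt{h'^2-h^2}}(x-y)\,\nu_h(y)/\nu_{h'}(x).$$

Here $L$ is a Markov kernel, and it is strictly totally positive because the Gaussian kernel is.

We may assume that $N_h$ is not constant. Suppose that $N_h'$ has exactly $j-1$ sign changes, which define intervals $J_1,\dots,J_j$, while $N_{h'}'$ has at least $j$. Choose $x_0<\dots<x_{j+1}$ so that the increments $\Delta_i=N_{h'}(x_i)-N_{h'}(x_{i-1})$ alternate strictly in sign. Then

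$$\Delta_i=\int\Omega_iN_h',\qquad \Omega_i(y)=\int_y^\infty\{L(x_i,w)-L(x_{i-1},w)\}\,dw .$$

So $\Delta$ lies in the column space of the $(j+1)\times j$ matrix $A_{il}=\int_{J_l}\Omega_i|N_h'|$.

Take $r$ consecutive indices $i$ and points $y_1<\dots<y_r$. Row and column operations turn $\det\Omega_i(y_l)$ into the determinant of the masses that $r+1$ successive laws $L(x_i,\cdot)$ give to the cells cut by the $y_l$. This determinant is positive. By integration, all minors of $A$ with consecutive rows are positive.

Fekete's criterion (Karlin, 1968, Chapter 2) states that all minors of a matrix are positive if those with consecutive rows and columns are. Expanding $\det[A\mid\Delta]=0$ along its last column then gives nonzero terms of one sign, a contradiction. □

**Proof of Theorem 1.** (i) For BA, $P_{d1}=0$ on $\mathcal B$. For SB, $P_{d1}(I-S)m_1=0$ by (9), because $r_{d1}(s,\cdot)$ is affine. In both cases $\boldsymbol\lambda=0$, and (4) and (8) apply.

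(ii) Define a continuous curve in $\mathcal B^D$ by

$$\mathbf v(t)=\tfrac12f_1(t)\,(\mathbf I+\mathbf P)^{-1}\big(0,q_{21}(\cdot,t),\dots,q_{D1}(\cdot,t)\big).$$

Let $W(x,t)$ be the derivative at $x$ of its first coordinate. This function is jointly continuous. By Lemma 1 and the properties of $\nabla$ proved with it, $F(x;\mathbf h)\to m_1'(x)$ as $\bar h\to0$. If $m_1$ is constant near $x$, they also give

$$h_1^{-p}F(x;\mathbf h)\to\int_0^1W(x,t)\,m_1''(t)\,dt. \tag{10}$$

*Step 1: $W$ is not identically zero.* Suppose that it is. For $\theta\in C_c^\infty(0,1)$, the vector $\mathbf w=\int\mathbf v(t)\theta(t)\,dt$ then has $w_1=0$ and

$$(\mathbf I+\mathbf P)\mathbf w=(0,P_{21}\beta,\dots,P_{D1}\beta),$$

where $\beta=-\theta/2$ for BA and $\beta=(f_1\theta)''/(2f_1)$ for SB.

Centre all the functions and put $\zeta=\sum_{k\ge2}w_k(X_k)$. The equations say that $\mathrm E[\zeta\mid X_1]=0$ and that $\mathrm E[\zeta\mid X_d]=\mathrm E[\beta(X_1)\mid X_d]$ for $d\ge2$. Hence $\mathrm E\zeta^2=\mathrm E[\zeta\beta(X_1)]=0$, and each $P_{d1}\beta$ is constant.

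As $\theta$ is arbitrary, $q_{d1}(s,t)$ does not depend on $s$. Since $\int r_{d1}(s,t)f_d(s)\,ds=1$, we obtain $r_{d1}=1$ for BA and $\partial_t^2r_{d1}=0$ for SB. The design is then exceptional, contrary to the hypothesis.

*Step 2: the wrong sign occurs.* Choose $x_0\in(0,1)$ such that $W_0=W(x_0,\cdot)$ is not identically zero. Suppose that $\int W_0\phi'\ge0$ for every smooth $\phi\ge0$ that vanishes near $x_0$. Taking smoothed indicator functions for $\phi$ gives:

- $W_0(t)\ge0$ for $t>x_0$, from the interval $[t,1]$;
- $W_0(t)\le0$ for $t<x_0$, from the interval $[0,t]$;
- $W_0(s)\ge W_0(t)$ when $s<t$ lie on the same side of $x_0$, from the interval $[s,t]$.

By continuity, $W_0$ is nonincreasing on $[0,1]$. The first two properties then force $W_0=0$, a contradiction.

Hence there are a smooth $\phi_0\ge0$, a constant $c>0$ and an open interval $J\subset(0,1)$ such that $\phi_0=0$ on $J$ and $\int W(x,t)\phi_0'(t)\,dt\le-2c$ for $x\in J$.

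*Step 3: infinitely many alternations.* Place in $J$, from left to right, infinitely many nonnegative smooth bumps with disjoint closed supports. Let their heights be so small and decrease so fast that their sum $\phi_1$ is smooth and $\|W\|_\infty\|\phi_1'\|_\infty\le c$. Set $m_1'=\phi_0+\phi_1$. Take $x_j$ at the top of the $j$th bump and $y_j$ in the following gap. The claim follows from (10). □

**Proof of Corollary 1.** Under (a), the first row of $\mathbf P$ vanishes, so $\lambda_1=0$. This gives (b), and (c) follows from Lemma 2.

Suppose that (a) fails. Take the model of Theorem 1(ii) and a common bandwidth $h'$ at which $F$ has both signs. Adding $\eta t$ to $m_1(t)$ leaves $\boldsymbol\lambda$ unchanged and adds $\eta$ to $F$, so both signs remain if $\eta>0$ is small. For all sufficiently small $h$, however, (8) gives $F\ge\eta-Ch^2>0$ on $\mathbb R$. Thus (c) fails.

Finally, assume (b) and take $m_1=0$. Letting $h_2,\dots,h_D\to0$ shows that $F\equiv0$. Fix $d\ge2$ and a continuous $\theta$ with $\mathrm E\theta(X_d)=0$. Put $\beta_1=0$ and $\beta_k=\mathrm E[\theta(X_d)\mid X_k=\cdot\,]$ for $k\ge2$, and choose $m_k''=-2\beta_k$.

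For a common bandwidth $h\to0$, Lemma 1 gives $h^{-2}\boldsymbol\lambda\to\mathbf w$, where $(\mathbf I+\mathbf P)(\boldsymbol\beta-\mathbf w)=\boldsymbol\beta$. Since $F\equiv0$, we have $w_1=0$. The centred variable $\zeta=\sum_{k\ge2}(\beta_k-w_k)(X_k)$ therefore satisfies

$$\mathrm E[\zeta\mid X_1]=0,\qquad \mathrm E[\zeta-\theta(X_d)\mid X_k]=0\quad(k\ge2).$$

As $\zeta-\theta(X_d)$ is additive in $X_2,\dots,X_D$, it is zero. Hence $\mathrm E[\theta(X_d)\mid X_1]=0$ for every such $\theta$, which is (a). □

**Proof of Theorem 2.** All the designs considered have uniform marginals, so the operators $S_h$ and $\nabla_h$ do not depend on $k$ or $\delta$. For a polynomial $\psi$ with zero integral, put

$$c_\psi(h)=\int_0^1\psi\,(m_2-S_hm_2).$$

*Step 1: an expansion outside the support.* The function $S_hm_2(y)$ is defined for all real $y$. At $y=-z$, with $z>0$, put $s=h^2/z$ and $w=h^2/z^2$. After the substitution $t=sv$, the local weight is proportional to $e^{-v-wv^2/2}$ on $[0,1/s]$, and the line is evaluated at $v=-1/w$.

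Let $V$ have density proportional to this weight on $[0,\infty)$. Up to an error exponentially small in $z$, the fit of $t^j$ equals $s^jw^{-1}G_j(w)$, where

$$G_j(w)=w\,\mathrm EV^j-(1+w\,\mathrm EV)\,\frac{\operatorname{Cov}(V,V^j)}{\operatorname{Var}V}.$$

The function $G_j$ is $C^\infty$ on $[0,\infty)$, and $G_j(0)=-j\cdot j!$. A remainder $O(t^J)$ contributes $O(z^{2-J})$ to the fit. Also,

$$s^jw^{i-1}=(h^2)^{j+i-1}z^{-(j+2i-2)}.$$

Expanding $m_2$ and the $G_j$ at zero thus gives an asymptotic expansion to every order, uniform in $h\in[h_{min},1]$:

$$S_hm_2(-z)\sim m_2(0)-m_2'(0)z+\sum_{l\ge0}Q_l(h^2)\,z^{-l},\qquad z\to\infty. \tag{11}$$

A term with $j+2i-2=l$ has degree $l+1-i$ in $h^2$. So $Q_l$ is a polynomial of degree exactly $l+1$, with leading coefficient $-(l+2)m_2^{(l+2)}(0)\neq0$. In particular, $Q_0(h^2)=-2m_2''(0)h^2$. By reflection,

$$S_hm_2(1+z)=m_2(1)+m_2'(1)z-2m_2''(1)h^2+O(1/z). \tag{12}$$

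*Step 2: the functions $c_\psi$ are dense in $C[h_{min},1]$.* Let a finite signed measure $\sigma$ annihilate them all, and put $G(y)=\int S_hm_2(y)\,\sigma(dh)$. Then $\sigma([h_{min},1])\,m_2-G$ is constant on $[0,1]$.

By (6), $S_hm_2$ is a ratio of entire functions that depend continuously on $h$, and the denominator is positive on $\mathbb R$. Hence $G$ is real analytic on $\mathbb R$. By (8), it grows at most linearly. Assumption A4 therefore forces $\sigma$ to have total mass zero. It follows that $G$ is constant on $[0,1]$, and so on $\mathbb R$.

By (11) and (12), this constant equals both $-2m_2''(0)\int h^2d\sigma$ and $-2m_2''(1)\int h^2d\sigma$. By A4 it is zero. Now (11) gives $\int Q_l(h^2)\,d\sigma=0$ for every $l$. Together with the constant 1, the $Q_l$ span all polynomials in $h^2$, so $\sigma=0$. Density follows from the Hahn–Banach theorem.

*Step 3: for each $h$, the slopes $\nabla_h\phi$ of polynomials are dense in $C[0,1]$.* A continuous linear functional on $C^1[0,1]$ is a compactly supported distribution $T$. If it annihilates every $K_h*(\phi\mathbf 1_{[0,1]})$, the entire function $K_h*T$ vanishes on $[0,1]$, and hence everywhere. Taking Fourier transforms gives $T=0$.

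These convolutions are therefore dense in $C^1[0,1]$, and so are their quotients by $K_h*\mathbf 1_{[0,1]}$. As in Lemma 2, the derivative of such a quotient is $\nabla_h\phi$ times a positive continuous function that does not depend on $\phi$. This proves the claim.

*Step 4: the design.* By Step 3, continuity in $h$ and compactness, there are finitely many polynomials $\phi_j$ and a partition of unity $\chi_j(h)$ such that

$$\sup_R\Big|\sum_j\chi_j(h)\nabla_h\phi_j(x)-\Phi(x,h)\Big|<\eta/2 .$$

We may centre the $\phi_j$. By Step 2, the inequality persists when each $\chi_j$ is replaced by a suitable $c_{\psi_j}$. Put $k(s,t)=\sum_j\phi_j(s)\psi_j(t)$.

For small $\delta$, the density $1+\delta k$ satisfies A2, and $\|\mathbf P\|=O(\delta)$. By (7), we may take $h_0=1$. Formula (4) gives $\lambda_1=\delta\sum_jc_{\psi_j}(h_2)\phi_j+O(\delta^2)$ in $\mathcal B$, uniformly in $\mathbf h$. By (8),

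$$\delta^{-1}F(x;h_1,h_2)=\nabla_{h_1}\mu(x)+\sum_jc_{\psi_j}(h_2)\nabla_{h_1}\phi_j(x)+O(\delta).$$

Apply this construction to the continuous function $\Phi(x,h)-\nabla_h\mu(x)$ in place of $\Phi$. Setting $h_1=h_2$ gives the first assertion. The second follows because $c_{\psi_j}(h_2)=O(h_2^2)$ by (7). □

**Proof of Theorem 3.** Consider variables $Z=a\varepsilon+\sum_k\theta_k(X_k)$, with $\theta_k\in C^1$ and norm $\|Z\|=|a|+\sum_k\|\theta_k\|$. Constants play no role, so we may write

$$\theta_k(X_k)=\int_0^1\theta_k'(t)\,\mathbf 1\{X_k>t\}\,dt. \tag{13}$$

Call the variables $1$, $\varepsilon$ and $\mathbf 1\{X_k>t\}$ *elementary*.

*Step 1: uniform operator bounds.* For elementary $Z$ and $j\le3$, the summands of $\widehat M_jZ$ satisfy Bernstein's moment condition with variance and scale both $O(1/h)$. Apply Bernstein's inequality on a grid of mesh $n^{-10}$ in $(x,h,t)$, separately to the positive and negative parts of $U^j$. Between grid points, use Lipschitz continuity in $(x,h)$ and monotonicity in $t$. With probability tending to one,

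$$|\widehat M_jZ-M_jZ|\le Ch\,\tau_n(h)$$

for all elementary $Z$, all coordinates, $x\in[0,1]$ and $h\in[n^{-1/2},1]$. By (13), the same bound multiplied by $\|Z\|$ holds for all $Z$ simultaneously, including those whose $\theta_k$ depend on the data.

On this event, (6) yields

$$\|(\widehat S-S)Z\|+\|(\widehat\nabla-\nabla)Z\|_\infty\le C\tau_n(h)\|Z\|. \tag{14}$$

To bound the derivative in the first term, use $h\partial_xM_j=M_{j+1}-jM_{j-1}$ for BA, and $|\partial_t\kappa_h(x,t)|\le Ch^{-1}(1+|t-x|/h)\kappa_h(x,t)$ for SB.

Put $\omega_n=\tau_n(n^{-1/4})$, which tends to zero. By (14), the operator and the right-hand side of the linear system (2) differ from their population versions by $O(\omega_n)$, uniformly over $[n^{-1/4},h_0]^D$. The system is therefore uniquely solvable, and $\|\widehat{\mathbf u}-\mathbf u\|\le C\omega_n$. Together with (8) and (14), this proves (i).

*Step 2: averaging gives the parametric rate.* We claim that, at the nonrandom bandwidth $g_d$,

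$$\sup_{\|Z\|\le1}\|P_{kd}(\widehat S_d-S_d)Z\|=O_P(n^{-1/2}). \tag{15}$$

The difference between the sample and population versions of (6) is exactly

$$\widehat{\mathbf M}^{-1}\,\frac1n\sum_{i=1}^n\kappa_{g_d}(x,X_{di})\,(1,U_i)^T\{Z_i-(\ell_xZ)(X_{di})\}.$$

By Step 1, replacing $\widehat{\mathbf M}$ by $\mathbf M$ costs $O(\log n/(ng_d))=o(n^{-1/2})$, uniformly in $x$ and $\|Z\|\le1$. This error remains $o(n^{-1/2})$ after $P_{kd}$ is applied. Let $\Gamma Z$ be the remaining part of $P_{kd}(\widehat S_d-S_d)Z$. It is linear in $Z$.

For elementary $Z$, we have $\Gamma Z=n^{-1}\sum_iP_{kd}\Psi_i$, where the $\Psi_i$ are independent centred random functions with $\int_0^1|\Psi_i|\le C(1+|Z_i|)$. By A2, the first two derivatives of $\Gamma Z$ have second moment at most $C/n$ at every point. The inequality $\|\phi'\|_\infty\le\int_0^1(|\phi'|+|\phi''|)$ then gives $\mathrm E\|\Gamma Z\|\le Cn^{-1/2}$. By (13),

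$$\sup_{\|Z\|\le1}\|\Gamma Z\|\le\|\Gamma\varepsilon\|+\sum_l\int_0^1\|\Gamma\mathbf 1\{X_l>t\}\|\,dt=O_P(n^{-1/2}),$$

which proves (15).

*Step 3: the expansion.* Let $\widehat Z_d$ be the $d$th partial residual of the fit with bandwidths $\mathbf g$, and put $e_d=(\widehat S_d-S_d)\widehat Z_d$. Subtracting the population equations from (2) gives $(\mathbf I+\mathbf{SP})(\widehat{\mathbf u}-\mathbf u)=\mathbf e$. Since $\|\widehat Z_d\|=O_P(1)$, (15) implies

$$\mathbf P(\widehat{\mathbf u}-\mathbf u)=(\mathbf I+\mathbf{PS})^{-1}\mathbf{Pe}=O_P(n^{-1/2}).$$

Now $\widehat F(\cdot\,;h\mid\mathbf g)-\widehat F^{or}(\cdot\,;h)=\widehat\nabla_h\zeta$, where $\zeta=\sum_{k\ge2}(m_k-\widehat u_k)(X_k)$. From $\mathbf u-\mathbf m=(\mathbf S-\mathbf I)\mathbf m+\mathbf S\boldsymbol\lambda$ and (7), we get $\|\zeta\|=O_P(\bar g+\omega_n)=o_P(1)$. Hence (14) and (8) give, uniformly,

$$\widehat\nabla_h\zeta=\nabla_h\zeta+o_P(\tau_n(h))=\nabla_h\lambda_1+O_P(n^{-1/2})+o_P(\tau_n(h)).$$

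Finally, $n^{-1/2}\le\tau_n(h)/\sqrt{\log n}$ for $h\le1$. This proves (ii). □

**Proof of Corollary 2.** Note that $(h_n^*)^p=\tau_n(h_n^*)$. By Lemma 1 and (8), the leakage term in Theorem 3(ii) is $O(\bar g^{\,p})$.

For (i), take $\mathbf g=\mathbf h$ and observe that $\bar h^p=o(\tau_n(h_1))$.

For (ii), we have $\tau_n(h_1)=o(h_1^p)$, and Theorem 3(ii) and (14) give $\widehat F=F+O_P(\tau_n(h_1))$. Fix $N$. By Theorem 1(ii), with probability tending to one, $x_1,\dots,x_N$ are blue and $y_1,\dots,y_N$ are red.

For (iii), $\bar g^{\,p}\le n^{-1/2}=o(\tau_n(h))$ uniformly in $h\le1$. The partial residuals do not depend on $h$, so Lemma 2 applies to the empirical design. □

## References

[1] Buja, A., Hastie, T. and Tibshirani, R. (1989), "Linear smoothers and additive models", *The Annals of Statistics*, 17, 453–555.

[2] Chaudhuri, P. and Marron, J.S. (1999), "SiZer for exploration of structures in curves", *Journal of the American Statistical Association*, 94, 807–823.

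[3] Chaudhuri, P. and Marron, J.S. (2000), "Scale space view of curve estimation", *The Annals of Statistics*, 28, 408–428.

[4] González-Manteiga, W., Martínez-Miranda, M.D. and Raya-Miranda, R. (2008), "SiZer Map for inference with additive models", *Statistics and Computing*, 18, 297–312.

[5] Gregory, K., Mammen, E. and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models", *The Annals of Statistics*, 49, 1514–1536.

[6] Hannig, J. and Marron, J.S. (2006), "Advanced distribution theory for SiZer", *Journal of the American Statistical Association*, 101, 484–499.

[7] He, H. and Huang, L.-S. (2009), "Double-smoothing for bias reduction in local linear regression", *Journal of Statistical Planning and Inference*, 139, 1056–1072.

[8] Huang, L.-S. and Yu, C.-H. (2019), "Classical backfitting for smooth-backfitting additive models", *Journal of Computational and Graphical Statistics*, 28, 386–400.

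[9] Jeon, J.M., Lee, Y.K., Mammen, E. and Park, B.U. (2022), "Locally polynomial Hilbertian additive regression", *Bernoulli*, 28, 2034–2066.

[10] Karlin, S. (1968), *Total Positivity*, Vol. I, Stanford University Press.

[11] Kim, D. and Choi, C. (2026), "Simultaneous inference for additive regression", arXiv:2610.41442.

[12] Linton, O.B. (1997), "Efficient estimation of additive nonparametric regression models", *Biometrika*, 84, 469–473.

[13] Mammen, E., Linton, O.B. and Nielsen, J.P. (1999), "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions", *The Annals of Statistics*, 27, 1443–1490.

[14] Martínez-Miranda, M.D., Raya-Miranda, R., González-Manteiga, W. and González-Carmona, A. (2005), "SiZer Map for evaluating a bootstrap local bandwidth selector in nonparametric additive models", Report 05-01, Universidade de Santiago de Compostela.

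[15] Opsomer, J.D. and Ruppert, D. (1997), "Fitting a bivariate additive model by local polynomial regression", *The Annals of Statistics*, 25, 186–211.

[16] Raya-Miranda, R., Martínez-Miranda, M.D. and González-Carmona, A. (2002), "Exploring the structure of regression surfaces by using SiZer Map for additive models", in *Proceedings in Computational Statistics, COMPSTAT 2002*, eds. W. Härdle and B. Rönz, Berlin.

[17] Silverman, B.W. (1981), "Using kernel density estimates to investigate multimodality", *Journal of the Royal Statistical Society*, Ser. B, 43, 97–99.

[18] Stone, C.J. (1985), "Additive regression and other nonparametric models", *The Annals of Statistics*, 13, 689–705.
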